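# Adaptive Spiking Sparse Recovery: A Short Proof of Convergence to the Critical Set, and a Counterexample to Convergence to a Point

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Yu, Zheng and Eldar state that the firing rate of their adaptive spiking sparse recovery network (A-SSR) converges to one critical point of a non-convex objective whenever the penalty obeys three rules. We show that this statement is false in that generality, and give a short proof of a corrected one. Like them, we assume unit-norm atoms, a minimum gap between spikes, and that the defining equations hold exactly. For every concave $C^1$ penalty, one energy inequality shows that all limit points of the rate are critical. The rate and the average current therefore converge if there are only countably many critical points. This proof uses elementary calculus alone. Separately, using classical theorems, we verify countability for almost every input under the three rules, and for every input under the exponential, logarithmic and arctangent penalties. An explicit nine-neuron network obeys all three rules, yet its rate oscillates forever.**

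***Index Terms*—Sparse recovery, spiking neural network, non-convex penalty, Lyapunov function.**

## I. Introduction

Sparse recovery (SR) seeks to explain a signal with few atoms of a dictionary. The locally competitive algorithm (LCA) [2] does this with an analog network, and its spiking version [3] encodes the solution in firing rates. Zhang *et al.* [1] extended the spiking network to non-convex penalties and named it A-SSR. Their main result [1, Theorem 2] asserts that its firing rate and average current converge, and that the limiting rate is a critical point.

Several convergence analyses of such networks exist. The closest to ours is by Tang, Lin and Davies [4], who treat the $\ell_1$ penalty with non-negative atoms. They identify the limit points of the rate, assuming that each neuron either stops firing or has bounded inter-spike intervals, and deduce convergence when the minimizer is unique. Lin and Tang [5] express this argument through complementarity conditions. Chou *et al.* [6] analyze a related network for convex problems.

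For non-convex penalties, the argument in [1] introduces an auxiliary LCA, applies a convergence theorem based on the Łojasiewicz inequality [7], and transfers the conclusion to the spiking network. Du *et al.* [8] also reduce their network to an LCA. The argument in [1] meets two obstacles:

- *Transfer of convergence:* The spiking equations differ from the auxiliary ones by $O(1/t)$. Such a perturbation need not preserve the convergence of solutions.
- *Silent neurons:* The argument uses the potential equation together with non-negativity of the potentials. These are incompatible when a neuron receives persistently negative net input.

We avoid the auxiliary system by showing that the objective, evaluated at the firing rate, decreases up to a summable error. We do **not** prove [1, Theorem 2] at its stated strength, because it is false. The table shows what holds under the standing assumptions of Section II.

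| Setting | Conclusion |
|---|---|
| Any concave $C^1$ penalty, any input | All limit points are critical |
| The three rules, almost every input | Convergence to one critical point |
| The three example penalties of [1], any input | Convergence to one critical point |
| The three rules, any input | Convergence can fail |

Several ideas are borrowed. The study of limit points through the integrated dynamics comes from [4], [5], and the reading of potentials as negative gradients appears in [9]. The energy estimate is modeled on Monderer and Shapley's analysis of fictitious play [10], and it is completed by the usual argument for Barbalat's lemma. The counterexample uses the principle of mutual inhibition with adaptation [11].

Section II fixes the model and Section III states the results. The short proof is Appendix A, which is independent of the other appendices.

## II. Preliminary of A-SSR

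### A. The Optimization Problem

Let $\mathbf\Phi=[\boldsymbol\phi_1,\dots,\boldsymbol\phi_N]\in\mathbb R^{M\times N}$, $\mathbf s\in\mathbb R^M$ and $\lambda>0$. The problem is

$$\min_{\mathbf a\ge0}\ E(\mathbf a)=\tfrac12\|\mathbf s-\mathbf{\Phi a}\|^2+\lambda\sum_i g(a_i).\tag{1}$$

A point $\mathbf a\geq 0$ is *critical* for this constrained problem if

$$\nabla E(\mathbf a)\ge0,\qquad \mathbf a^T\nabla E(\mathbf a)=0,\tag{2}$$

with one-sided derivatives on the boundary. The conditions on $g$ in [1] are:

- **Rule-1:** $g\ge0$, and $g$ is subanalytic on $[0,\infty)$.
- **Rule-2:** $g\in C^1[0,\infty)$ and $g'\ge0$.
- **Rule-3:** On $(0,\infty)$, $g''$ exists and $-1/\lambda<g''<0$.

In particular, these rules make $g$ concave and $C^1$.

### B. The Network

Put $\mathbf b=\mathbf\Phi^T\mathbf s$ and $\mathbf W=\mathbf\Phi^T\mathbf\Phi-\mathbf I$. Let $n_i(t)$ count the firing times $t_{i,k}$ of neuron $i$ in $(0,t]$, and let

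$$z_i(t)=\sum_{t_{i,k}\le t}e^{-(t-t_{i,k})/\tau},\qquad \tau>0.$$

Equations (15) and (16) of [1] define the input current, its average, the firing rate and the potential by

$$\boldsymbol\mu=\mathbf b-\frac{\mathbf{Wz}}{\tau},\qquad \mathbf u(t)=\frac1t\int_0^t\boldsymbol\mu,\qquad \mathbf a(t)=\frac{\mathbf n(t)}t,\tag{3a}$$

$$\nu_i(t)=t\,u_i(t)-t\,\lambda g'(a_i(t))-n_i(t).\tag{3b}$$

A neuron fires when its potential reaches $1$. Thus $\nu_i\le1$ always, and $\nu_i(t^-)=1$ when neuron $i$ fires. The reset is built into (3b), where a spike changes both $n_i$ and the adaptive term.

Our *standing assumptions* are that (3) holds, that $\|\boldsymbol\phi_i\|=1$, and that $t_{i,k+1}-t_{i,k}\ge T^{ref}>0$. All three are used in [1, Appendix A]. As there, the refractory period enters only through this gap.

The text of [1] also clamps potentials at $0$, while its proof uses (3b) unchanged together with $\nu_i\ge0$. We do not assume $\nu_i\ge0$, so all trajectories treated in that proof are covered. Remark 1 discusses a clamp that actually alters (3b).

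## III. Convergence Analysis of A-SSR

### A. Convergence to the Critical Set

**Theorem 1:** Let $g$ be concave and $C^1$ on $[0,\infty)$. Under the standing assumptions:

1. For $t\geq1$, $\mathbf a(t)$ is bounded and $\mathbf u(t)=\mathbf b-\mathbf{Wa}(t)+O(1/t)$.
2. $E(\mathbf a(t))$ converges, and every limit point of $\mathbf a(t)$ is critical for (1).
3. If (1) has at most countably many critical points, then $\mathbf a(t)$ converges to one of them, and $\mathbf u(t)$ converges.

*Proof:* See Appendix A. □

The theorem needs no subanalyticity and no lower bound on $g''$. It includes the $\ell_1$ penalty, without the upper bound on inter-spike intervals assumed in [4].

### B. Choice of Penalties

The hypothesis of part 3 holds in the cases of practical interest.

**Proposition 1:** For any $\mathbf\Phi$ and $\lambda>0$, problem (1) has at most countably many critical points in each of these cases:

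1. $g$ obeys Rules 1–3, and $\mathbf s$ lies outside a Lebesgue-null set depending on $\mathbf\Phi,\lambda,g$.
2. $g(x)=\log(x+\theta)$ or $g(x)=\arctan(x/\eta)$, with $\theta,\eta>0$, and $\mathbf s$ is arbitrary.
3. $g(x)=1-e^{-\gamma x}$ with $\gamma>0$, and $\mathbf s$ is arbitrary.

*Proof:* See Appendix B. □

### C. Failure of the Unrestricted Statement

Rules 1–3 cannot replace the countability hypothesis.

**Theorem 2:** There are $\mathbf\Phi\in\mathbb R^{8\times9}$, $\mathbf s$, $\lambda$, $\tau$ and a penalty obeying Rules 1–3 for which the network (3), started from rest, has these properties:

1. The standing assumptions hold with $T^{ref}=1/2$, and $0\le\nu_i(t)\le1$ for all $i$ and $t$.
2. $\liminf a_1(t)\le1/6$ and $\limsup a_1(t)\ge1/3$. The average current also fails to converge.

*Proof:* See Appendix C. □

No potential goes below $0$, so this example refutes [1, Theorem 2] whether or not the clamp is present.

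*Remark 1:* A clamp that does act can destroy even the criticality of limit points. Take $\mathbf\Phi=[1\ 1]$, $s=2$, $\lambda=1$ and $\tau=1/100$. Let $g(0)=0$, with $g'(x)=1-x/4$ on $[0,2]$ and $g'(x)=1/x$ beyond. Add to (3b) the least non-decreasing term that keeps $\nu_i\ge0$.

The two neurons fire together, first at $t=1$. Each potential drops by $3/4$ at a spike and rises at speed at most $1$, so the gaps are at least $3/4$. A time $1/4$ after a spike, the potential is non-negative and the undelivered inhibition $z_j$ is below $1/4$. Hence the gaps are at most $1/4+5/4=3/2$. Every limit point is therefore $(x,x)$ with $2/3\le x\le4/3$. There $\partial_iE=7x/4-1>0$, which violates (2).

## IV. Conclusion

Under the standing assumptions, a single energy inequality drives the rate of A-SSR to the critical set for every concave $C^1$ penalty. The rate converges to one point when that set is countable, as it always is for the three example penalties of [1]. Rules 1–3 alone allow the rate to move forever along a continuum of critical points.

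## Appendix A: Proof of Theorem 1

Throughout, $t\ge1$, and $C$ denotes constants independent of time.

*Step 1: The potential is a scaled gradient.* Since $\int_0^tz_i/\tau=n_i(t)-z_i(t)$, equations (3) give

$$\mathbf u=\mathbf b-\mathbf{Wa}+\mathbf{Wz}/t,\qquad \boldsymbol\nu=-t\,\nabla E(\mathbf a)+\mathbf{Wz}.\tag{4}$$

The gap between spikes bounds $\mathbf z$ and gives $n_i(t')-n_i(t)\le1+(t'-t)/T^{ref}$. Hence $\mathbf a$ is bounded, part 1 holds, and

$$\|\mathbf a(t')-\mathbf a(t)\|\le C(t'-t+1)/t\qquad(t'\ge t).\tag{5}$$

By (4) and the firing rule,

$$\partial_iE(\mathbf a(t))\ge-C/t\ \text{ always},\qquad \partial_iE(\mathbf a(t^-))\le C/t\ \text{ if $i$ fires at $t$}.\tag{6}$$

*Step 2: The energy inequality.* Put $q(\mathbf a)=\mathbf a^T\nabla E(\mathbf a)$. By (6), $q(\mathbf a(t))\ge-C/t$. Between spikes $\dot{\mathbf a}=-\mathbf a/t$, so

$$\frac{d}{dt}E(\mathbf a)=-\frac{q(\mathbf a)}t\le-\frac{|q(\mathbf a)|}t+\frac C{t^2}.$$

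At a firing time, $\mathbf a$ jumps by a vector $\mathbf d$ equal to $1/t$ at the firing neurons and $0$ elsewhere. By concavity of $g$ and (6), $E$ rises by at most

$$\nabla E(\mathbf a(t^-))^T\mathbf d+\tfrac12\|\mathbf{\Phi d}\|^2\le C/t^2 .$$

The spikes of each neuron are at least $T^{ref}$ apart, so the rises after time $t$ sum to at most $C/t$. Therefore

$$E(\mathbf a(t'))+\int_t^{t'}|q(\mathbf a(\xi))|\,\frac{d\xi}\xi\le E(\mathbf a(t))+\frac Ct\qquad(t'\ge t).\tag{7}$$

Since $E(\mathbf a(t))$ is bounded, the integral over $[1,\infty)$ is finite. Also (7) gives $\limsup E(\mathbf a(t))\le\liminf E(\mathbf a(t))$, so $E(\mathbf a(t))$ converges.

*Step 3: Limit points.* Let $\mathbf a(t_k)\to\mathbf a^*$ with $t_k\to\infty$. Then $\nabla E(\mathbf a^*)\ge0$ by (6).

Suppose $q(\mathbf a^*)\ne0$. By (5) and continuity, there is $\delta>0$ such that $|q(\mathbf a(t))|\ge|q(\mathbf a^*)|/2$ on $[t_k,(1+\delta)t_k]$ for all large $k$. Each such interval contributes at least $\frac12|q(\mathbf a^*)|\log(1+\delta)$ to the integral in (7), whose tails tend to zero. This contradiction proves (2), and hence part 2.

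Finally, $a_i$ is continuous except for upward jumps. If it does not converge, it takes every value strictly between its lower and upper limits at arbitrarily late times. Each such value is then the $i$-th coordinate of a limit point, so there are uncountably many critical points. With part 1, this proves part 3. □

*Remark 2:* If $\nu_i\ge0$ is assumed, as in [1], then (4) gives $\nabla E(\mathbf a(t))=O(1/t)$ at once. Limit points are then critical without Step 2, also in the two-sided sense $0\in\partial E$ used in [1]. Non-zero initial potentials or currents only add bounded terms to $\mathbf{Wz}$ in (4), so the proof covers them too.

## Appendix B: Proof of Proposition 1

It suffices to count the critical points with a given support $S$. By (2), they solve

$$\lambda g'(a_i)=\boldsymbol\phi_i^T\mathbf r\quad(i\in S),\qquad \mathbf r=\mathbf s-\sum_{i\in S}a_i\boldsymbol\phi_i.\tag{8}$$

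In every case $g'$ is strictly decreasing on $(0,\infty)$, so $\mathbf r$ determines the critical point.

*Case 1.* The bounded subanalytic function $g''$ has one-sided limits [12], and a derivative cannot jump. Thus $g''$ is continuous on $(0,\infty)$, and $\lambda g'$ has a $C^1$ inverse $\psi$ on an open interval. Equations (8) give

$$F(\mathbf r):=\mathbf r+\sum_{i\in S}\psi(\boldsymbol\phi_i^T\mathbf r)\boldsymbol\phi_i=\mathbf s .$$

By Sard's theorem [13], the critical values of a $C^1$ map from an open subset of $\mathbb R^M$ to $\mathbb R^M$ form a null set. For any other $\mathbf s$, the set $F^{-1}(\mathbf s)$ is discrete, hence countable.

*Case 2.* Here $g'$ is rational and vanishes at infinity. So there is $K$ with $|w\,g'(w)|\le K(1+|g'(w)|)$ for all complex $w$ other than poles. Let $X\subset\mathbb C^S$ be the set of complex solutions of (8). Multiplying the $i$-th equation by $\bar a_i$ and summing gives

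$$\|\mathbf r\|^2=\mathbf s^T\mathbf r-\lambda\sum_{i\in S}\bar a_ig'(a_i)\le\|\mathbf s\|\|\mathbf r\|+K\sum_{i\in S}\big(\lambda+|\boldsymbol\phi_i^T\mathbf r|\big).$$

Thus $\mathbf r$ is bounded on $X$. By Chevalley's theorem [14], a polynomial maps a complex set defined by polynomial equations and inequations onto a finite or cofinite subset of $\mathbb C$. Each coordinate of $\mathbf r$ therefore takes finitely many values on $X$.

*Case 3.* We use Ax's theorem [15]: if $f_1,\dots,f_m$, $m\ge1$, are power series in one variable without constant term, linearly independent over $\mathbb Q$, then $\mathbb C(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ has transcendence degree at least $m+1$ over $\mathbb C$.

Suppose (8) has a non-isolated real solution. The curve selection lemma for real analytic sets [16] then gives a non-constant analytic arc $\mathbf a(\xi)$ of solutions. Among the series $-\gamma(a_i(\xi)-a_i(0))$, choose a maximal $\mathbb Q$-independent family $f_1,\dots,f_m$. Every $a_i$ lies in $\mathbb C(f_1,\dots,f_m)$, and by (8) so does every $e^{f_j}$. The transcendence degree is thus at most $m$, a contradiction. So the real solutions are isolated, hence countable. □

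## Appendix C: Proof of Theorem 2

We first use seven neurons, numbered $0,\dots,6$. Neuron 0 fires once to break symmetry. Neurons 1 and 2 then alternate until their rates exceed $1/3$, where the penalty begins to hold them back. Neuron 5 passes the activity to neurons 3 and 4, and neuron 6 later returns it. Lemma 1 separates the spikes in time, and Lemma 2 determines their order.

Take $\lambda=1$, $\tau=1/100$, $L=10^6$, and

$$\mathbf B=\begin{bmatrix}6&-2&2&0&0&-3&3\\-2&6&-6&0&0&2&-2\\2&-6&6&0&0&-2&2\\0&0&0&6&-6&-2&2\\0&0&0&-6&6&2&-2\\-3&2&-2&-2&2&6&-6\\3&-2&2&2&-2&-6&6\end{bmatrix},\qquad \mathbf o=\begin{bmatrix}1\\0\\0\\0\\0\\-2\\-2\end{bmatrix}.$$

With $\boldsymbol\rho=\mathbf 1+\mathbf o/L$ and the standard basis $\mathbf e_i$, define

$$\mathbf\Delta=100(1-\rho_0^2)\,\mathbf e_0\mathbf e_0^T+100(1-\rho_5^2)(\mathbf e_5-\mathbf e_6)(\mathbf e_5-\mathbf e_6)^T,$$

$$\mathbf A=100\boldsymbol\rho\boldsymbol\rho^T+\mathbf B+\mathbf\Delta,\qquad \mathbf W=(\mathbf A-106\,\mathbf I)/L.$$

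The entries of $\mathbf\Delta$ are at most $4\cdot10^{-4}$ in size. The diagonal entries of $\mathbf A$ equal $106$, and its other entries lie in $[93,107]$. So $\mathbf I+\mathbf W$ has unit diagonal and is positive definite by diagonal dominance. Set $\mathbf\Phi=(\mathbf I+\mathbf W)^{1/2}$, and choose $\mathbf s$ so that $\mathbf b=3\cdot\mathbf 1+100\boldsymbol\rho/L$.

Let $g(0)=0$ and

$$g'(x)=3-x+\frac{106x+(x-1/3)_+^2}{L}\qquad(0\le x\le2).$$

For $x>2$, let $g'(x)=c_1/(x+c_2)^2$, with $c_1,c_2>0$ chosen to match $g'$ and $g''$ at $2$. Then $g$ is semialgebraic, $g'>0$ and $-1<g''<0$, so Rules 1–3 hold.

As long as all $a_i\le2$, identity (4) reads

$$V_i:=L\nu_i=\rho_iU-\big((\mathbf B+\mathbf\Delta)\mathbf n\big)_i-\pi_i+L(\mathbf{Wz})_i,\tag{9}$$

where

$$U=100(t-\boldsymbol\rho^T\mathbf n),\qquad \pi_i=(n_i-t/3)_+^2/t.$$

Let $t_1<t_2<\cdots$ be the instants at which some neuron fires. Initially $V_i=100\rho_it$, so only neuron 0 fires at $t_1=10^4/\rho_0>9000$.

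**Lemma 1:** The sequence $(t_k)$ is infinite, $t_{k+1}-t_k>1/2$, and $a_i\le2$ always.

*Proof:* Suppose the gaps up to $t_k$ exceed $1/2$. Until the next firing, $a_i\le2$ and hence $-4\le\dot\pi_i\le0$. By (9), during a time $h$ after $t_k$, $V_i$ gains at most

$$105h-\sum_{j\ne i}A_{ij}\,z_j(t_k)\,(1-e^{-100h}).$$

If neuron $i$ fired at $t_k$, then $V_i(t_k)\le L-106$, and the gain is below $53$ for $h\le1/2$.

Otherwise $V_i(t_k)<L$, and some $j\ne i$ has $z_j(t_k)\ge1$. The gain is then at most $105h-93(1-e^{-100h})$. This convex function is zero at $0$ and negative at $1/2$, so it is non-positive in between.

Hence no neuron fires in $(t_k,t_k+1/2]$. Some neuron fires later, since otherwise $V_i\to\infty$. □

When $n_0=1$, the vector $\mathbf w=\mathbf o-\mathbf{Bn}$ depends only on $\mathbf m=(n_1-n_2,\ n_3-n_4,\ n_5-n_6)$. We need six states.

| State | $\mathbf m$ | $(w_0,\dots,w_6)$ | Firing set and next state |
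|---|---|---|---|
| $P$ | $(0,0,0)$ | $(-5,2,-2,0,0,1,-5)$ | $\{1\}\to P'$, $\{5\}\to Q$, $\{1,5\}\to P''$ |
| $P'$ | $(1,0,0)$ | $(-3,-4,4,0,0,-1,-3)$ | $\{2\}\to P$ |
| $P''$ | $(1,0,1)$ | $(0,-6,6,2,-2,-7,3)$ | $\{2\}\to Q$ |
| $Q$ | $(0,0,1)$ | $(-2,0,0,2,-2,-5,1)$ | $\{3\}\to Q'$, $\{6\}\to P$, $\{3,6\}\to Q''$ |
| $Q'$ | $(0,1,1)$ | $(-2,0,0,-4,4,-3,-1)$ | $\{4\}\to Q$ |
| $Q''$ | $(0,1,0)$ | $(-5,2,-2,-6,6,3,-7)$ | $\{4\}\to P$ |

**Lemma 2:** From $t_1$ on, the network follows the table, starting in $P$, and

$$\pi_1,\dots,\pi_4<2,\qquad \pi_0=\pi_5=\pi_6=0.\tag{10}$$

Just before each later firing instant, $|U-L|\le12$. At that moment $a_1>1/3$ if neuron 5 fires, and $a_3>1/3$ if neuron 6 fires.

*Proof:* We use induction over the firing instants. At $t_1$ the state is $P$ and all $\pi_i=0$. No $\pi_i$ increases between spikes.

Consider left limits at the next instant $t$. Lemma 1 gives $z_j\le\sum_{l\ge1}e^{-50l}$, so $0\le L(\mathbf{Wz})_i<10^{-6}$. In all six states, $|(\mathbf{Bn})_i|\le6$ and $|(\mathbf{\Delta n})_i|\le4\cdot10^{-4}$. For a firing neuron, (9) and (10) yield $|\rho_iU-L|<9$, whence $|U-L|\le12$.

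Since $\rho_iU=U+o_i+o_i(U-L)/L$, every neuron satisfies

$$|V_i-U-(w_i-\pi_i)|<0.01 .$$

Thus each firing neuron maximizes $w_i-\pi_i$ to within $0.02$. By (10), only neuron 2 can fire in $P'$ and $P''$, and only neuron 4 in $Q'$ and $Q''$. In $P$, only neurons 1 and 5 can fire:

- If neuron 1 fires, then $\pi_1\le1.02$. Its spike raises $\sqrt{\pi_1}$ by at most $t^{-1/2}<0.011$, so $\pi_1$ stays below $2$.
- If neuron 5 fires, then $\pi_1\ge0.98$, so $n_1=n_2>t/3$. As $U>0$ means $\boldsymbol\rho^T\mathbf n<t$, we get $n_5=n_6<t/5$. Hence $\pi_5$ is still zero after the spike.

Likewise, only neurons 3 and 6 can fire in $Q$. A spike of neuron 3 leaves $\pi_3<2$, and a spike of neuron 6 requires $\pi_3\ge0.98$, so $a_3>1/3$.

Finally, $n_0$ remains $1$, and $\pi_2\le\pi_1$, $\pi_4\le\pi_3$, $\pi_6\le\pi_5$ in every state. So (10) persists. □

We now prove the theorem. At most two neurons fire at once, so $L-212\le U\le L+12$ after $t_1$. Then (9) gives $V_i>0$, which with Lemma 1 proves property 1. The bound on $U$ also gives $\boldsymbol\rho^T\mathbf a\to1$.

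Since $n_5-n_6\in\{0,1\}$, neurons 5 and 6 both fire finitely often or both fire infinitely often. In the first case, the network eventually alternates between $P$ and $P'$, or between $Q$ and $Q'$. Then $a_1\to1/2$ or $a_3\to1/2$, contradicting (10).

So both fire infinitely often. Just before neuron 5 fires, $a_1>1/3$. Just before neuron 6 fires, $a_3=a_4>1/3$, $a_1=a_2$ and $\boldsymbol\rho^T\mathbf a<1$, so $a_1<1/6$. Moreover, $u_1=a_1+g'(a_1)+\nu_1/t$ and $x+g'(x)$ is strictly increasing, so $u_1$ does not converge. This proves property 2.

To obtain $M<N$, add one coordinate to the signal space, give $\mathbf s$ the value $3$ there, and append two copies of the new unit vector to $\mathbf\Phi$. The two new neurons are decoupled from the first seven. Their potentials equal $t(3-g'(0))=0$, so they never fire. The dictionary is now $8\times9$. □

## References

[1] X. Zhang, L. Yu, G. Zheng, and Y. C. Eldar, "Spiking sparse recovery with non-convex penalties," *IEEE Trans. Signal Process.*, vol. 70, pp. 6272–6285, 2022.

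[2] C. J. Rozell, D. H. Johnson, R. G. Baraniuk, and B. A. Olshausen, "Sparse coding via thresholding and local competition in neural circuits," *Neural Comput.*, vol. 20, pp. 2526–2563, 2008.

[3] S. Shapero, M. Zhu, J. Hasler, and C. Rozell, "Optimal sparse approximation with integrate and fire neurons," *Int. J. Neural Syst.*, vol. 24, Art. no. 1440001, 2014.

[4] P. T. P. Tang, T.-H. Lin, and M. Davies, "Sparse coding by spiking neural networks: Convergence theory and computational results," 2017, arXiv:1705.05475.

[5] T.-H. Lin and P. T. P. Tang, "Dictionary learning by dynamical neural networks," 2018, arXiv:1805.08952.

[6] C.-N. Chou, K.-M. Chung, and C.-J. Lu, "On the algorithmic power of spiking neural networks," 2018, arXiv:1803.10375.

[7] A. Balavoine, C. J. Rozell, and J. Romberg, "Convergence of a neural network for sparse approximation using the nonsmooth Łojasiewicz inequality," in *Proc. Int. Joint Conf. Neural Netw.*, 2013.

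[8] X. Du, Z. K. Tian, S. Li, and D. Zhou, "A generalized spiking locally competitive algorithm for multiple optimization problems," 2024, arXiv:2407.03930.

[9] D. G. T. Barrett, S. Denève, and C. K. Machens, "Firing rate predictions in optimal balanced networks," in *Adv. Neural Inf. Process. Syst.*, 2013.

[10] D. Monderer and L. S. Shapley, "Fictitious play property for games with identical interests," *J. Econ. Theory*, vol. 68, pp. 258–265, 1996.

[11] K. Matsuoka, "Sustained oscillations generated by mutually inhibiting neurons with adaptation," *Biol. Cybern.*, vol. 52, pp. 367–376, 1985.

[12] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, vol. 84, pp. 497–540, 1996.

[13] A. Sard, "The measure of the critical values of differentiable maps," *Bull. Amer. Math. Soc.*, vol. 48, pp. 883–890, 1942.

[14] J. Harris, *Algebraic Geometry: A First Course*. Springer, 1992, Lecture 3.

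[15] J. Ax, "On Schanuel's conjectures," *Ann. of Math.*, vol. 93, pp. 252–268, 1971.

[16] S. Łojasiewicz, *Ensembles semi-analytiques*. IHÉS lecture notes, 1965.
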